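\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}

\title{Goodhart's law with a heavy tailed goal.\\ An independence-free proof from one pointwise inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goodhart's law warns that optimising a proxy metric may fail to improve the goal it stands for. Majka and El-Mhamdi proved that this failure cannot happen when the goal is heavy tailed and the discrepancy is light tailed, however the two are coupled: given that the proxy exceeds $m$, the expected goal is at least $m+o(m)$. We prove their theorem by taking the expectation of one elementary inequality. The argument uses no densities, no conditional tail estimates and no estimate of the probability of the conditioning event. It gives an explicit guarantee at finite thresholds, and it needs only one finite moment of the discrepancy. Separately, we find the exact growth rate of the expected goal, rule out benign Goodhart in this regime, and give short proofs of their two results on specific couplings.
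\end{abstract}

\section{Introduction}

Goodhart's observation on monetary policy~\cite{Goo75}, best known in Strathern's wording~\cite{Str97}, was given a probabilistic form by El-Mhamdi and Hoang~\cite{EH24}. A proxy $M$ is the sum of a goal $G$ and a discrepancy $\xi$, and one asks what happens to $G$ when only large values of $M$ are kept. Most of the first answers assumed that $G$ and $\xi$ are independent. The main general theorem of Majka and El-Mhamdi~\cite[Theorem 4.1]{ME25} holds for every coupling, and it is the subject of this paper.

We make three contributions.
\begin{itemize}
\item We prove that theorem in a few lines, from an inequality between real numbers that is checked in two cases. The same proof replaces exponential tails of $\xi$ by a single moment.
\item We identify the limit of $\E[G\mid M>m]/m$, and show that the conditional correlation tends to $1$ whenever it is defined. This answers the question on benign Goodhart asked after the theorem in~\cite{ME25}.
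\item We give short proofs of the other results stated in Section~4 of~\cite{ME25}, on the Gaussian coupling and on an exponential goal with a Pareto discrepancy.
\end{itemize}

\paragraph{Paper structure.} Section~\ref{sec:related} reviews earlier arguments and Section~\ref{sec:model} fixes the notation. Section~\ref{sec:results} states the results and contains the whole proof of the main theorem. The complementary results are sketched there and proved in the Appendix. Section~\ref{sec:discussion} discusses the scope of the method.

\section{Related Work}\label{sec:related}

\paragraph{Results under independence.} El-Mhamdi and Hoang~\cite{EH24} compute asymptotics for several pairs of independent laws. In particular, for two power laws with the goal the heavier, they show that the conditional correlation tends to $1$. Kwa, Thomas and Garriga-Alonso~\cite[Theorem 6]{KTG24} show that the expected goal diverges if $G$ is integrable and unbounded above, and $\xi$ is independent of $G$ with $\P(\xi>x+1)/\P(\xi>x)\to0$.

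\paragraph{Results without independence.} The only earlier proof of our main theorem that we know of is the original one~\cite{ME25}. It first shows, with the Borel--Cantelli lemma, that $\P(\xi>x\mid G)$ almost surely decays exponentially. It then cuts each of the integrals for $\E[G\ind{M>m}]$ and $\P(M>m)$ into three regions, estimates the six pieces, and takes the ratio. We keep one idea from that proof: the event $\{G>m+t\}$, with $t=o(m)$, forces $M>m$ unless $\xi$ is very negative.

\paragraph{Classical tools.} Two standard ideas offer another route to the theorem. First, a regularly varying tail is asymptotically unchanged by adding a lighter variable (see~\cite{JM06}, and~\cite{BGT87} for background), which gives an estimate of $\P(M>m)$. Second, a change of measure inequality bounds the bias of $\xi$ under selection, as in Russo and Zou~\cite{RZ15} or, for heavy tailed rewards, Zhang et al.~\cite{ZLTS26}. We use these ideas for the finer asymptotics in Appendix~\ref{app:exact}, but the main proof needs neither. Its method, integrating a pointwise bound, is that of the textbook proof of Markov's inequality.

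\section{Model}\label{sec:model}

Let $G$ and $\xi$ be real random variables with any joint law, and let $M=G+\xi$. Optimisation is modelled by conditioning on $M>m$ and letting $m\to\infty$. Write $S(x)=\P(G>x)$. The hypotheses of~\cite{ME25} are the following.
\begin{itemize}
\item[(H)] \emph{Heavy tailed goal.} For some $\gamma>0$, $S(x)=l(x)x^{-1/\gamma}$ with $l$ slowly varying. Equivalently, $S$ is positive and $S(ax)/S(x)\to a^{-1/\gamma}$ as $x\to\infty$, for every $a>0$.
\item[(L)] \emph{Light tailed discrepancy.} For some $s>0$, $\P(|\xi|>x)=o(e^{-sx})$ as $x\to\infty$.
\end{itemize}
Under (L), all moments of $\xi$ are finite. We assume no integrability of $G$. On $\{M>m\}$ we have $G>m-|\xi|$, so $\E[G\mid M>m]$ is well defined in $(-\infty,+\infty]$ as soon as $\xi$ is integrable and $\P(M>m)>0$.

Table~\ref{tab:def} recalls the outcomes defined in~\cite{ME25}, for $G$ and $M$ unbounded above.

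\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Outcome & $\E[G\mid M>m]$ & $\Corr(G,M\mid M>m)$\\\hline
No Goodhart & tends to $+\infty$ & eventually positive\\
Benign & tends to $+\infty$ & tends to $0$\\
Weak & eventually bounded above & no condition\\
Strong & tends to the infimum of the support of $G$ & no condition
\end{tabular}
\caption{The four outcomes as $m\to\infty$.}\label{tab:def}
\end{table}

\section{Results}\label{sec:results}

\subsection{Overview}

A conditional expectation is a ratio, but comparing it with a given number is a question of sign:
\[
\E[G\mid M>m]>m-t\quad\Longleftrightarrow\quad \E\big[(G-m+t)\ind{M>m}\big]>0 .
\]
So the denominator need not be estimated. The variable on the right can be negative only when $|\xi|>t$, and it is then no smaller than $-|\xi|$. The possible loss is therefore controlled by the law of $\xi$ alone, which is why the coupling plays no role. Subsection~\ref{sec:main} turns this remark into a proof. Subsections~\ref{sec:gauss} and~\ref{sec:exp} treat the two specific couplings and are independent of it.

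\subsection{Heavy tailed goal and light tailed discrepancy}\label{sec:main}

\begin{theorem}[{\cite[Theorem 4.1]{ME25}}, with an explicit error term]\label{th:main}
Under (H) and (L), whatever the joint law of $G$ and $\xi$,
\[
\E[G\mid M>m]>m-\sqrt m\qquad\text{for all large } m .
\]
In particular $\E[G\mid M>m]\ge m+o(m)$, and neither weak nor strong Goodhart occurs.
\end{theorem}

The theorem follows from a criterion that holds for any two random variables.

\begin{lemma}\label{lem:key}
Let $m\in\mathbb R$, $t>0$ and $p\ge1$. If $\;t^p\,\P(G>m+t)>\E|\xi|^p$, then $\P(M>m)>0$ and $\E[G\mid M>m]>m-t$.
\end{lemma}

\begin{proof}
We claim that, at every outcome,
\begin{equation}\label{eq:key}
X:=\frac{G-m+t}{t}\,\ind{M>m}\;\ge\;\ind{G>m+t}-\Big|\frac{\xi}{t}\Big|^p .
\end{equation}
Since $M>m$ means $G-m>-\xi$, we always have $X\ge\min(0,\,1-|\xi|/t)$.
\begin{itemize}
\item If $|\xi|>t$, then $X\ge1-|\xi|/t\ge1-|\xi/t|^p$.
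\item If $|\xi|\le t$, then $X\ge0$. If also $G>m+t$, then $M>m$, and so $X\ge1$.
\end{itemize}
This proves~\eqref{eq:key}. By assumption its right side is integrable with positive mean. Hence $\E X>0$, which gives both conclusions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
From (H) we need only the standard fact that
\begin{equation}\label{eq:poly}
x^kS(x)\to\infty\qquad\text{for every }k>1/\gamma .
\end{equation}
(The sequence $u_n=2^{nk}S(2^n)$ tends to infinity because $u_{n+1}/u_n\to2^{k-1/\gamma}>1$, and $x^kS(x)\ge2^{-k}u_n$ for $2^{n-1}\le x\le2^n$.)

Fix an integer $k>1/\gamma$, and take $t=\sqrt m$ and $p=2k$. For $m\ge1$ we have $t^p\,\P(G>m+t)\ge m^kS(2m)$. This tends to infinity, while $\E|\xi|^p$ is a finite constant. So Lemma~\ref{lem:key} applies for all large $m$.
\end{proof}

The proof of the main theorem is complete. It used a single moment of $\xi$, so it also covers heavy tailed discrepancies.

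\begin{corollary}\label{cor:moment}
Assume (H), and $\E|\xi|^p<\infty$ for some $p\ge1$ with $p>1/\gamma$. If $1/(\gamma p)<\theta<1$, then $\E[G\mid M>m]>m-m^\theta$ for all large $m$.
\end{corollary}

\begin{proof}
Take $t=m^\theta$ in Lemma~\ref{lem:key}. By~\eqref{eq:poly}, $t^p\,\P(G>m+t)\ge m^{\theta p}S(2m)\to\infty$.
\end{proof}

The condition $p>1/\gamma$ cannot be relaxed to $p\ge1/\gamma$, because $\xi$ may then cancel $G$, a mechanism pointed out in~\cite{ME25}. Let $p\ge1$, let $S(x)=(e/x)^p(\log x)^{-2}$ for $x\ge e$, and let $\xi=Z-G$ with $Z$ standard normal and independent of $G$. Then (H) holds with $1/\gamma=p$, and $\E|\xi|^p<\infty$. But $M=Z$, so $\E[G\mid M>m]=\E G<\infty$ for every $m$.

The next result goes beyond Theorem~\ref{th:main}. We write $G_+=\max(G,0)$.

\begin{proposition}\label{prop:exact}
Assume (H) and (L).
\begin{enumerate}
\item[(i)] The ratio $\E[G\mid M>m]/m$ tends to $1/(1-\gamma)$ if $\gamma<1$, and to $+\infty$ if $\gamma\ge1$.
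\item[(ii)] If $\E G_+^2<\infty$, then $\Corr(G,M\mid M>m)\to1$. Otherwise $\E[M^2\mid M>m]=\infty$ and the correlation is undefined.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
The tails of $M$ and $G$ are equivalent. Given $M>m$, the proxy fluctuates on the scale $m$, while $\xi$ is $o(m)$ in mean square. Appendix~\ref{app:exact} gives the full proof.
\end{proof}

Benign Goodhart thus never occurs under (H) and (L). Part (i) also shows that the expected goal eventually exceeds $(1+\delta)m$ for some $\delta>0$. It therefore exceeds every expression of the form $m+o(m)$, including the particular one displayed in the appendix of~\cite{ME25}.

\subsection{Light tailed goal and light tailed discrepancy: the Gaussian coupling}\label{sec:gauss}

Let $(G,\xi)$ be a centred Gaussian vector with $\Var G=a$, $\Var\xi=b$ and $\Cov(G,\xi)=c$, where $c^2<ab$.

\begin{proposition}[{\cite[Lemma 4.1 and Theorem 4.2]{ME25}}]\label{prop:gauss}
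If $a+c\ne0$, then as $m\to\infty$,
\[
\E[G\mid M>m]\sim\frac{a+c}{a+b+2c}\,m,\qquad
\Corr(G,M\mid M>m)\sim\frac{(a+c)\sqrt{a+b+2c}}{m\sqrt{ab-c^2}} .
\]
If $a+c=0$, both quantities vanish for every $m$.
\end{proposition}

\begin{proof}[Proof sketch]
Regress $G$ on $M$. The residual is independent of $M$, so only the mean and variance of one truncated normal variable are needed. Appendix~\ref{app:gauss} gives the full proof.
\end{proof}

If $a>b$, then $|c|<a$, so $a+c>0$ and the outcome is benign.

\subsection{Exponential goal and heavy tailed discrepancy}\label{sec:exp}

Let $b>1$ and $\eta>0$. Let $G$ be exponential with mean $1$, and let $\xi$ satisfy
\[
\P(\xi>x\mid G)=\exp\!\big(-G\,((x/\eta)^{b-1}-1)\big),\qquad x\ge\eta .
\]
This is the integrated form of the conditional density used in~\cite{ME25}.

\begin{proposition}[{\cite[Lemmas 4.2 and 4.3]{ME25}}]\label{prop:exp}
As $m\to\infty$, $\E[G\mid M>m]\sim(\eta/m)^{b-1}$. If $b>2$, then $\E[\xi\mid M>m]\sim\frac{b-1}{b-2}\,m$. If $b\le2$, this last expectation is infinite.
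\end{proposition}

\begin{proof}[Proof sketch]
Expectations on $\{\xi>x\}$ are explicit. Outside an event of negligible probability, $\{M>m\}$ lies between $\{\xi>m\}$ and $\{\xi>m-\sqrt m\}$. Appendix~\ref{app:exp} gives the full proof.
\end{proof}

Here the expected goal tends to its least possible value $0$, so the outcome is strong Goodhart.

\section{Discussion}\label{sec:discussion}

The right side of~\eqref{eq:key} is a function of $G$ minus a function of $\xi$, so its mean is the same for all couplings. Regular variation and exponential decay serve only to make that mean positive.

\paragraph{Finite thresholds.} Lemma~\ref{lem:key} involves no limit. A lower bound on one tail probability of the goal and an upper bound on one moment of the discrepancy can certify a given threshold $m$, without any estimate of a copula.

\paragraph{Limits of the method.} A criterion based on the marginals cannot detect an effect caused by the coupling, so Propositions~\ref{prop:gauss} and~\ref{prop:exp} need their own arguments. For these two models we prove the equivalents stated in the body of~\cite{ME25}. We do not rederive the higher order expansions in its appendix.

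\begin{thebibliography}{ZLTS26}

\bibitem[BGT87]{BGT87}
N.~H. Bingham, C.~M. Goldie and J.~L. Teugels.
\newblock \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[EH24]{EH24}
E.-M. El-Mhamdi and L.-N. Hoang.
\newblock On Goodhart's law, with an application to value alignment. arXiv:2410.09638, 2024.

\bibitem[Goo75]{Goo75}
C.~Goodhart.
\newblock Monetary relationships: a view from Threadneedle Street. \emph{Papers in Monetary Economics}, 1975.

\bibitem[JM06]{JM06}
A.~H. Jessen and T.~Mikosch.
\newblock Regularly varying functions. \emph{Publications de l'Institut Math\'ematique}, 80(94):171--192, 2006.

\bibitem[KTG24]{KTG24}
T.~Kwa, D.~Thomas and A.~Garriga-Alonso.
\newblock Catastrophic Goodhart: regularizing RLHF with KL divergence does not mitigate heavy-tailed reward misspecification. arXiv:2407.14503, 2024.

\bibitem[ME25]{ME25}
A.~Majka and E.-M. El-Mhamdi.
\newblock The strong, weak and benign Goodhart's law. An independence-free and paradigm-agnostic formalisation. arXiv:2505.23445, 2025.

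\bibitem[RZ15]{RZ15}
D.~Russo and J.~Zou.
\newblock How much does your data exploration overfit? Controlling bias via information usage. arXiv:1511.05219, 2015.

\bibitem[Str97]{Str97}
M.~Strathern.
\newblock `Improving ratings': audit in the British University system. \emph{European Review}, 5(3):305--321, 1997.

\bibitem[ZLTS26]{ZLTS26}
H.~Zhang, B.~Li, W.~Tian and Q.~Sun.
\newblock Tail-aware information-theoretic bounds for LLM alignment under heavy-tailed rewards. arXiv:2604.10727, 2026.

\end{thebibliography}

\appendix
\section{Appendix}

Nothing in this appendix is used in the proof of Theorem~\ref{th:main}.

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

Put $\alpha=1/\gamma$ and $T(m)=\P(M>m)$, and fix $k>\max(2,\alpha)$. For $0<\varepsilon<1$ and $m>0$,
\[
S((1+\varepsilon)m)-\P(|\xi|>\varepsilon m)\;\le\; T(m)\;\le\; S((1-\varepsilon)m)+\P(|\xi|>\varepsilon m).
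\]
By (L) and~\eqref{eq:poly}, $\P(|\xi|>\varepsilon m)=o(S(m))$. Divide by $S(m)$, let $m\to\infty$, and then let $\varepsilon\to0$. This gives $T(m)\sim S(m)$. Hence $T(mx)/T(m)\to x^{-\alpha}$ for every $x>0$, and $m^kT(m)\to\infty$. By Jensen's inequality,
\begin{equation}\label{eq:small}
\E[\xi^2\mid M>m]\le\big(\E|\xi|^k/T(m)\big)^{2/k}=o(m^2).
\end{equation}

\paragraph{For (i).} By~\eqref{eq:small} we may replace $G$ by $M$. What remains is a case of Karamata's theorem, which we prove directly. We have
\[
\frac{\E[M\mid M>m]}{m}=1+\int_1^\infty\frac{T(mx)}{T(m)}\,dx .
\]
If $\alpha\le1$, the integral tends to infinity by Fatou's lemma. If $\alpha>1$, pick $q\in(1,\alpha)$. For large $y$ we have $T(2y)\le2^{-q}T(y)$. Iterating and using monotonicity, $T(mx)/T(m)\le(x/2)^{-q}$ for all large $m$ and all $x\ge1$. By dominated convergence the limit is $1+1/(\alpha-1)=1/(1-\gamma)$.

\paragraph{For (ii).} Since $|M_+-G_+|\le|\xi|$, the moment $\E[M^2\mid M>m]$ is finite exactly when $\E G_+^2$ is finite. Assume that it is, and let $\sigma_m^2=\Var(M\mid M>m)$. A variance is half the mean squared difference of two independent copies, so
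\[
\frac{\sigma_m^2}{m^2}\ge\P(M\le2m\mid M>m)\,\P(M>3m\mid M>m)\longrightarrow(1-2^{-\alpha})\,3^{-\alpha}>0 .
\]
With~\eqref{eq:small}, this gives $r_m:=\Var(\xi\mid M>m)^{1/2}/\sigma_m\to0$. Under the conditional law, $G=M-\xi$ has covariance at least $(1-r_m)\sigma_m^2$ with $M$, by the Cauchy--Schwarz inequality. Its standard deviation lies between $(1-r_m)\sigma_m$ and $(1+r_m)\sigma_m$. Thus, for large $m$,
\[
1\ge\Corr(G,M\mid M>m)\ge\frac{1-r_m}{1+r_m},
\]
and the right side tends to $1$. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

Let $v=\Var M=a+b+2c>0$ and $\beta=(a+c)/v$. The centred variable $R=G-\beta M$ is jointly Gaussian with $M$ and uncorrelated with it, hence independent of it. Its variance is $w=a-\beta^2v=(ab-c^2)/v$. With $\sigma_m^2=\Var(M\mid M>m)$, it follows that
\begin{equation}\label{eq:reg}
\E[G\mid M>m]=\beta\,\E[M\mid M>m],\qquad
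\Corr(G,M\mid M>m)=\frac{\beta\sigma_m}{\sqrt{\beta^2\sigma_m^2+w}} .
\end{equation}
Let $m>0$. Given $M>m$, the variable $U=m(M-m)/v$ has density proportional to $\exp(-u-vu^2/(2m^2))$ on $u>0$. By dominated convergence, its mean and variance tend to those of the standard exponential law, which both equal $1$. So $\E[M\mid M>m]\sim m$ and $\sigma_m\sim v/m$. Substituting in~\eqref{eq:reg} gives the result. \qed

\subsection{Proof of Proposition~\ref{prop:exp}}\label{app:exp}

For $j\in\{0,1\}$ and $x\ge\eta$,
\[
\E\big[G^j\ind{\xi>x}\big]=\int_0^\infty g^j e^{-g(x/\eta)^{b-1}}\,dg=(\eta/x)^{(j+1)(b-1)} .
\]
Since $G\ge0$,
\[
\{\xi>m\}\subset\{M>m\}\subset\{\xi>m-\sqrt m\}\cup\{G>\sqrt m\},
\]
and $\E[G^j\ind{G>\sqrt m}]\le(1+\sqrt m)e^{-\sqrt m}$ decays faster than any power of $m$. Therefore
\[
\E\big[G^j\ind{M>m}\big]\sim(\eta/m)^{(j+1)(b-1)} .
\]
Dividing the case $j=1$ by the case $j=0$ proves the first claim.

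The case $j=0$ also gives $\P(M>m)\sim\P(\xi>m)$. As $\xi$ is positive,
\[
0\le\E\big[\xi\ind{M>m}\big]-\E\big[\xi\ind{\xi>m}\big]\le m\big(\P(M>m)-\P(\xi>m)\big)=o\big(m\,\P(\xi>m)\big)
\]
whenever the two expectations are finite. Finally,
\[
\E\big[\xi\ind{\xi>m}\big]=m\,\P(\xi>m)+\int_m^\infty(\eta/x)^{b-1}\,dx .
\]
If $b>2$, this equals $\frac{b-1}{b-2}\,m\,\P(\xi>m)$, and dividing by $\P(M>m)$ gives the stated equivalent. If $b\le2$, it is infinite, and so is $\E[\xi\ind{M>m}]$. \qed

\end{document}
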